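\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\UU}{\mathcal{U}_\tau}
\newcommand{\XX}{\mathcal{X}_\tau}
\newcommand{\BB}{\mathcal{B}_\tau}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Banks of Identical Molecular Switches Emulate\\ Every One-State Device}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bank is a set of uncoupled copies of one device, each driven by a shifted and scaled version of the same input, followed by a linear readout. This paper determines what banks of the dynamic molecular switch studied by Nurdin and Nijhuis can compute on a finite time window. They approximate, uniformly over bounded inputs, every one-state model that is linear in the state, whatever its dependence on the input. The only exception occurs when both level widths of the molecule are integer multiples of $2\pi k_BT$. The attainable functionals are characterized by a continuity condition and one identity. No comparable result holds for the simplified Marcus model of the same switch, for Hodgkin--Huxley gates or for sigmoidal liquid time-constant cells, even if all their constants can be tuned separately in each copy. The difference is due to the bridge population of the molecule, which is a combination of digamma functions and, outside the exceptional case, satisfies no algebraic differential equation in at least one of the two molecular states.
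\end{abstract}

\section{Main}

Neuromorphic hardware is easiest to fabricate when it consists of many copies of a single element. In a common design for physical reservoir computing, uncoupled memory elements receive differently encoded or offset versions of one signal, and only a readout of their states is trained; see, e.g., \cite{Du17,Mohamed24}. For elements without memory, the choice of element hardly affects what such a design can approximate. The shifts and dilations of any continuous non-polynomial function span a dense subspace of the continuous functions on a compact interval \cite{LLPS93}. This paper asks whether the choice matters for elements with memory, and whether a single element can be as expressive as all others of its kind taken together.

The question is prompted by the dynamic molecular switch (DMS) of Wang et al.\ \cite{Wang22}. Its model has one state, and is linear in the state and nonlinear in the input. Nurdin and Nijhuis \cite{NN25} proved that it is convergent and has fading memory. They observed that one switch gives a variety of responses to the affine transformations $a+kV$ of a voltage $V$, and they proposed the wider class of one-state models for describing other devices. They also wrote out the switching rates in a detailed form, weighted by the electronic population of the molecular bridge, which the simplified formulae of \cite{Wang22} omit. Here we measure the variety obtained from affine transformations against that wider class. For inputs of bounded duration and a linear readout, we show that
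\begin{enumerate}
\item[(i)] all one-state devices together approximate exactly those (suitably continuous) functionals for which the effect of exchanging two consecutive stimuli does not depend on what preceded them,
\item[(ii)] copies of one DMS, with affinely transformed inputs, already approximate all of these functionals, unless both level widths are integer multiples of $2\pi k_BT$,
\item[(iii)] they fail to do so in that exceptional case, and
\item[(iv)] the simplified DMS model, Hodgkin--Huxley gates \cite{HH52} and sigmoidal liquid time-constant (LTC) cells \cite{Hasani22} always fail.
\end{enumerate}
To the best of our knowledge, no fixed physical model was previously known to have property (ii).

Universality theorems for fading memory systems use resources that a bank does not have. These are a polynomial readout in \cite{BC85}, freely designed coupled dynamics in \cite{GO18}, and several layers separated by nonlinearities in \cite{WX23}. The closest earlier work concerns diagonal selective state-space models, which are collections of uncoupled one-state systems. Muca Cirone et al.\ \cite{Cirone24} determine their uniform closure when a finite list of gate functions is prescribed and each state may use arbitrary linear combinations of the gates. The description by moments in Theorem \ref{thm:class} below is essentially their theorem for monomial gates. Limitations of a single layer are also proved in \cite{YE25}, and Heo et al.\ \cite{Heo26} bound the error made by systems with commuting generators in simulating general ones. These works do not decide whether one fixed pair of rate functions, with only an offset and a gain to adjust, can replace all possible gates. That is the subject of (ii)--(iv).

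The proofs borrow from several areas. Differentiation with respect to the gain is a familiar device in neural network approximation \cite{LLPS93}, and the negative results adapt the polynomial obstruction to the density of ridge functions \cite{LP93}. The difficulty particular to a bank is that the same offset sets both the time constant of a switch and the shape of its nonlinearity. To separate the two we use a theorem of Steinmetz \cite{Steinmetz80,GO89} from value distribution theory, followed by a variant of H\"older's theorem \cite{Holder87} that the gamma function satisfies no algebraic differential equation.

\section{Results}
\label{sec:results}

We first recall the model and describe what one-state devices can compute collectively. We then give an obstruction and a sufficient condition for a single device to attain this limit. Between them they cover the DMS at all admissible parameter values. The proofs are deferred to the Methods section.

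\textbf{Notation.} Fix a window length $\tau>0$. Inputs are indexed by age, so that $u_t$ is the value applied $t$ time units \emph{before} the readout. $\UU$ is the set of measurable $u:[0,\infty)\to[-1,1]$ that vanish for $t>\tau$, identified when they agree almost everywhere. Bounded real functionals on $\UU$ carry the supremum norm, and all closures refer to this norm. The digamma function is $\psi=\Gamma'/\Gamma$, and $\TT(r,f)$ is the Nevanlinna characteristic of a meromorphic function $f$ \cite{Hayman64}.

\subsection{Devices, banks and the dynamic molecular switch}

A \emph{device} is a pair of positive continuous functions $k_{01},k_{10}$ on $\R$, together with the equation
\begin{equation}
\dot P=k_{01}(V)-K(V)P,\qquad K=k_{01}+k_{10}. \label{eq:ode}
\end{equation}
Its steady state at a constant voltage $v$ is $p(v)=k_{01}(v)/K(v)$. Suppose that the device is driven by $a+ku$ with $u\in\UU$, so that it rests at $p(a)$ until the input arrives. Variation of constants for $P-p(a)$ shows that its state at the readout is
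\begin{equation}
F_{a,k}(u)=p(a)+\int_0^\tau g_{a,k}(u_t)\exp\Big(-\int_0^tK(a+ku_s)\,ds\Big)dt, \label{eq:response}
\end{equation}
where $g_{a,k}(x)=k_{01}(a+kx)-p(a)K(a+kx)$. Note that $g_{a,k}(0)=0$. We call $F_{a,k}$ a \emph{response} of the device. It is the fading memory functional of \cite{NN25} evaluated at $a+ku$. A \emph{bank} is a functional
\[
c_0+\sum_{i=1}^n c_iF_{a_i,k_i},\qquad c_i\in\R .
\]
For $O\subseteq\R^2$, let $\BB(O)$ be the closure of the set of banks with all $(a_i,k_i)\in O$.

The DMS is the device with rates \cite[\S 2.1]{NN25}
\begin{equation}
k_{01}=(1-b)R_{+1}+bR_{+0},\qquad k_{10}=(1-\bar b)R_{-1}+\bar bR_{-0}. \label{eq:rates}
\end{equation}
The Marcus rates are the Gaussians
\[
R_{\pm1}(v)=C_1e^{-(v-E_{PT}\pm\lambda)^2/\sigma_1},\qquad
R_{\pm0}(v)=C_0e^{-(v-E_{PT}-\chi\pm\lambda)^2/\sigma_0},
\]
where the values of $E_{PT},\lambda\in\R$ and $C_0,C_1,\sigma_0,\sigma_1>0$ will play no role. The bridge population in the non-protonated state is
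\begin{equation}
b(v)=w_L\,\beta_{\gamma^{AB}}(E_{AB}+\eta v)+w_R\,\beta_{\gamma^{AB}}(E_{AB}-(1-\eta)v), \label{eq:bridge}
\end{equation}
where $\gamma^{AB}=\gamma_L^{AB}+\gamma_R^{AB}$ is the level width, $w_{L/R}=\gamma_{L/R}^{AB}/\gamma^{AB}$, and
\begin{equation}
\beta_\gamma(x)=\int_{-\infty}^{\infty}\frac{1}{1+e^{E/k_BT}}\,\frac{\gamma/(2\pi)}{(E-x)^2+(\gamma/2)^2}\,dE. \label{eq:beta}
\end{equation}
This is the formula of \cite{NN25} after shifting the integration variable by $\pm v/2$. The population $\bar b$ in the protonated state is obtained by replacing $\gamma^{AB}$ with $\gamma^{\overline{AB}}=\kappa\gamma^{AB}$ and $E_{AB}$ with $E_{AB}+\chi$, keeping $w_{L/R}$. Throughout we assume
\[
T,\ \kappa,\ \gamma_L^{AB},\ \gamma_R^{AB},\ E_{AB},\ \chi>0,\qquad 0<\eta<1,
\]
as is the case for the fitted values in \cite[Table 1]{NN25}. The \emph{simplified model} has $k_{01}=R_{+1}$ and $k_{10}=R_{-1}$.

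\subsection{What one-state devices can compute together}

For $l\ge1$ let $m_l(t;u)=\int_0^t(u_s)^l\,ds$, and equip $\UU$ with the metric
\[
d(u,\tilde u)=\sum_{l\ge1}2^{-l}\max_{0\le t\le\tau}|m_l(t;u)-m_l(t;\tilde u)|.
\]
Two inputs are close in this metric when their values have nearly the same distribution on every time interval. A \emph{segment} is a measurable signal of finite, possibly zero, duration with values in $[-1,1]$. We write $wxyz$ for the input obtained by concatenating segments, \emph{from the most recent to the oldest}, and extending by zero.

\begin{definition}
$\XX$ is the space of bounded functionals $G$ on $\UU$ that are uniformly continuous with respect to $d$ and satisfy the exchange identity
\begin{equation}
G(wxyz)-G(wyxz)=G(wxy)-G(wyx) \label{eq:exchange}
\end{equation}
for all segments $w,x,y,z$ of total duration at most $\tau$.
\end{definition}

Thus $G$ may be sensitive to the order of two stimuli $x$ and $y$, but the size of this effect must not depend on the earlier history $z$. The \emph{moment functionals} are
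\[
M_{i,j,\mathbf r}(u)=\int_0^\tau t^i\,(u_t)^j\prod_{l\ge1}m_l(t;u)^{r_l}\,dt ,
\]
where $i\ge0$ and $j\ge1$ are integers and $\mathbf r=(r_1,r_2,\dots)$ is a finitely supported sequence of non-negative integers.

\begin{theorem}\label{thm:class}
The closed span of the responses of all devices is $\XX$. It is also the closed span of the constants and the moment functionals.
\end{theorem}

The identity \eqref{eq:exchange} is a real restriction. For instance, $(\int_0^\tau e^{-t}u_t\,dt)^2$ violates it for constant segments $x=1$, $y=0$, $z=1$. Theorem \ref{thm:class} shows that $\BB(O)\subseteq\XX$ for every device, so the following is the most that can be asked of one.

\begin{definition}
A device is complete if $\BB(O)=\XX$ for every $\tau>0$ and every non-empty open set $O\subseteq\R^2$.
\end{definition}

\subsection{Devices that are not complete}

For $n\ge1$ let $\EE_n$ be the set of meromorphic functions of the form
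\begin{equation}
\frac{A(v,e^{q_1(v)},\dots,e^{q_n(v)})}{B(v,e^{q_1(v)},\dots,e^{q_n(v)})}, \label{eq:En}
\end{equation}
where $A,B,q_1,\dots,q_n$ are complex polynomials of degree at most $n$ and the denominator is not identically zero. The union $\EE=\bigcup_n\EE_n$ is a field that is closed under differentiation.

\begin{theorem}\label{thm:negative}
For every $n$ and $\tau$, the closed span of all responses of all devices with $K\in\EE_n$ is a proper subspace of $\XX$. In particular, a device with $K\in\EE$ is not complete.
\end{theorem}

For a suitable fixed $n$, the theorem covers the simplified DMS model, the three Hodgkin--Huxley gates, and the LTC cell, whose rates after rescaling the state are a logistic function and a constant. It allows these types to be mixed, and every constant in the rate laws to be chosen separately for each copy. Even then there is a device that cannot be approximated, however many copies are used.

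\subsection{Completeness of the dynamic molecular switch}

The next theorem gives a sufficient condition in terms of the relaxation rate $K$ and the steady-state curve $p$.

\begin{theorem}\label{thm:criterion}
Suppose that the rates of a device extend meromorphically to $\C$, that $K$ has finite order, and that $\TT(r,k_{01})=O(\TT(r,K))$ as $r\to\infty$. Suppose also that
\begin{enumerate}
\item[(a)] $K,K',K'',\dots$ are algebraically independent over $\C$, and
\item[(b)] $p',p'',p''',\dots$ are linearly independent over the field $\C(K,K',K'',\dots)$.
\end{enumerate}
Then the device is complete.
\end{theorem}

The main result of the paper is the following dichotomy.

\begin{theorem}\label{thm:main}
The DMS is complete if and only if at least one of the numbers
\[
\frac{\gamma^{AB}}{2\pi k_BT},\qquad \frac{\gamma^{\overline{AB}}}{2\pi k_BT}
\]
is not an integer. If both are integers, then $\BB(\R^2)\neq\XX$ for every $\tau>0$.
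\end{theorem}

The theorem also decides which models with several states can be emulated. Consider
\begin{equation}
\dot\xi=A(u)\xi+B(u),\qquad \text{output } C\xi, \label{eq:multi}
\end{equation}
where $\xi\in\R^N$ starts at $0$, $A$ and $B$ are continuous on $[-1,1]$, and $B(0)=0$. The system is called \emph{minimal} if the columns $A(x_1)\cdots A(x_n)B(x_0)$ span $\R^N$ and so do the rows $CA(x_1)\cdots A(x_n)$, where $n\ge0$ and $x_i\in[-1,1]$.

\begin{corollary}\label{cor:consequences}
Suppose that the DMS is complete, and let $\tau>0$.
\begin{enumerate}
\item[(a)] Let $(a_i,k_i)$, $i\ge1$, be drawn independently from a distribution whose support has an interior point. Almost surely, the banks built on these parameters are dense in $\XX$. Hence only the readout needs to be trained.
\item[(b)] The output of a minimal system \eqref{eq:multi} is a uniform limit of DMS banks on $\UU$ if and only if the matrices $A(x)$, $x\in[-1,1]$, commute with one another.
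\item[(c)] For almost every $(a,k)$, the response $F_{a,k}$ of a single DMS is not a uniform limit of banks of the simplified model.
\end{enumerate}
\end{corollary}

Finally, because the switch forgets its initial state, copies of a bank that take turns can process inputs of unlimited duration. In the next statement every device is in its unique bounded solution on $\R$.

\begin{corollary}\label{cor:forever}
Suppose that the DMS is complete, and let a target device and $\epsilon>0$ be given. There are $L>0$, an integer $J\ge3$ and a DMS bank with the following property. Take $J$ copies of the bank. For each $n\in\Z$, let copy $n \bmod J$ receive the input during the time interval $[nL,(n+2)L)$ and supply the output during $[(n+1)L,(n+2)L)$. At all other times a copy receives the input $0$. Then, for every measurable input $\R\to[-1,1]$, the output differs from the state of the target by at most $\epsilon$ at all times.
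\end{corollary}

\section{Discussion}

The fitted parameters in \cite[Table 1]{NN25} give $\gamma^{AB}=104.25$ meV, so that $\gamma^{AB}/(2\pi k_B)\approx192.5$ K. Above this temperature the first number in Theorem \ref{thm:main} lies strictly between $0$ and $1$. The fitted switch is therefore complete at room temperature, and this conclusion is insensitive to small errors in the parameters. If the tabulated values, including $\kappa=5.44=136/25$, are taken as exact, completeness fails precisely at the temperatures $T_*/n$, $n=1,2,\dots$, where $T_*=\gamma^{AB}/(50\pi k_B)\approx7.70$ K.

The quantity $2\pi k_BT$ is the spacing between the poles of the Fermi function. Broadening a level by $\gamma$ moves the upper and lower halves of this row of poles apart by $\gamma$. If $\gamma$ is a multiple of the spacing, the two halves lie on a common lattice again, and the bridge population is a combination of rational and hyperbolic functions. Otherwise it satisfies no algebraic differential equation. Replacing the detailed rates by the simplified ones leaves convergence and fading memory intact, but by Corollary \ref{cor:consequences}(c) it changes what a bank can compute.

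The results have limitations. They are density theorems, and they bound neither the number of switches nor the readout weights. Large weights amplify noise, so we do not claim that the exceptional temperatures would be visible in an experiment. The readout acts on the states; by the current formula in \cite{NN25}, this corresponds to measuring mean currents at a fixed read voltage at which the two states carry different currents. Corollary \ref{cor:forever} uses a clock, and we have not determined whether a time-invariant DMS bank can emulate every device on the infinite past. On an infinite window the functions $L_{j,\mathbf r}$ in \S\ref{subsec:criterion} need not be entire, and our argument does not apply. This question and quantitative bounds are natural topics for further work.

\section{Methods}

This section contains the proofs of the statements in \S\ref{sec:results}. For $g,h\in C[-1,1]$ put
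\[
W[g,h](u)=\int_0^\tau g(u_t)\exp\Big(-\int_0^th(u_s)\,ds\Big)dt .
\]
When the exponential is expanded, the $n$th term comes from an $(n+1)$-linear map of norm at most $\tau^{n+1}/n!$. Hence $W$ is a real-analytic map from $C[-1,1]^2$ to the Banach space of bounded functionals on $\UU$.

\subsection{Proof of Theorem \ref{thm:class}}

Let $\mathcal D$ be the closed span of all responses, and let $\mathcal M$ be the closed span of the constants and the moment functionals.

\emph{Step 1: $\mathcal D=\mathcal M$.} If $g,h$ are polynomials and $g(0)=0$, each term in the expansion of $W[g,h]$ is a combination of moment functionals. By the Weierstrass theorem, $W[g,h]\in\mathcal M$ for all continuous $g,h$ with $g(0)=0$. So $\mathcal D\subseteq\mathcal M$ by \eqref{eq:response}.

Conversely, constant rates give constant responses. Let $g(x)=x^j$ with $j\ge1$, and let $h_c(x)=\sum_{l=0}^nc_lx^l$. For $c$ near $(1,0,\dots,0)$ the functions $h_c/2\pm g/4$ are positive on $[-1,1]$. They extend to the rates of a device with $F_{0,1}=\frac12+\frac14W[g,h_c]$. A bounded linear functional that annihilates $\mathcal D$ therefore annihilates $W[g,h_c]$ for these $c$, and by analyticity for all $c\in\R^{n+1}$. It then annihilates the partial derivatives with respect to $c$ at $c=0$, which are the moment functionals up to sign. The Hahn--Banach theorem gives $\mathcal M\subseteq\mathcal D$.

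\emph{Step 2: $\mathcal M\subseteq\XX$.} Since $\XX$ is a closed subspace containing the constants, it suffices to consider $M=M_{i,j,\mathbf r}$. Write $M(u)=\int_0^\tau\Pi\,dm_j$, where $\Pi(t)=t^i\prod_lm_l(t;u)^{r_l}$. The function $\Pi$ is bounded and Lipschitz on $[0,\tau]$, uniformly in $u$. Marking the quantities that belong to $\tilde u$ by a tilde and integrating by parts, we get
\[
|M(u)-M(\tilde u)|\le\tau\|\Pi-\tilde\Pi\|_\infty+\big(\|\tilde\Pi\|_\infty+\tau\operatorname{Lip}\tilde\Pi\big)\|m_j-\tilde m_j\|_\infty\le \text{const}\cdot d(u,\tilde u).
\]
The difference $M(wxyz)-M(wxy)$ is an integral over the ages occupied by $z$. At those ages no $m_l$ changes when $x$ and $y$ are exchanged. This proves \eqref{eq:exchange}.

\emph{Step 3: $\XX\subseteq\mathcal M$.} We use an analogue of Bernstein's polynomials. Let $G\in\XX$. For $x\in[-1,1]^n$ let $[x]$ be the input equal to $x_i$ on $[(i-1)\tau/n,i\tau/n)$. Let $S_1,\dots,S_n$ be independent and uniform on $[0,\tau]$, with order statistics $S_{(1)}<\dots<S_{(n)}$, and set
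\[
U=[u_{S_{(1)}},\dots,u_{S_{(n)}}],\qquad G_n(u)=\mathbb E\,G(U).
\]
Fix $t$ and $l$, and let $\hat t=(\tau/n)\#\{i:S_i\le t\}$. Then $\hat t$ has mean $t$, and
\[
m_l(\hat t;U)=\frac{\tau}{n}\sum_{i:\,S_i\le t}(u_{S_i})^l
\]
has mean $m_l(t;u)$. Both variances are at most $\tau^2/n$. Since $m_l$ is $1$-Lipschitz in $t$, it follows that $\mathbb E|m_l(t;U)-m_l(t;u)|\le2\tau/\sqrt n$. Applying this at $q$ equally spaced values of $t$ gives
\[
\mathbb E\,d(U,u)\le 2q\tau/\sqrt n+2\tau/q .
\]
With $q=\lceil n^{1/4}\rceil$ the right side tends to $0$ and does not depend on $u$. As $G$ is bounded and uniformly continuous, $G_n\to G$ uniformly.

It remains to show that $G_n\in\mathcal M$. We have $G([x])=G(0)+\sum_{i=1}^nD_i(x_1,\dots,x_i)$, where
\[
D_i(x_1,\dots,x_i)=G([x_1,\dots,x_i,0,\dots,0])-G([x_1,\dots,x_{i-1},0,\dots,0]).
\]
The function $D_i$ is continuous and vanishes when $x_i=0$. By \eqref{eq:exchange}, exchanging two neighbours among $x_1,\dots,x_{i-1}$ changes both terms on the right by the same amount. So $D_i$ is symmetric in $x_1,\dots,x_{i-1}$, and its contribution to $G_n(u)$ equals
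\[
\frac{n!}{\tau^n(i-1)!\,(n-i)!}\int_0^\tau(\tau-t)^{n-i}\int_{[0,t]^{i-1}}D_i(u_{s_1},\dots,u_{s_{i-1}},u_t)\,ds\,dt .
\]
Approximate $D_i$ uniformly by polynomials divisible by $x_i$. For a monomial, the inner integral is a positive power of $u_t$ times a product of factors $t$ and $m_l(t;u)$. The displayed functional therefore lies in $\mathcal M$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:negative}}
\label{subsec:negative}

The set $\EE_n$ contains the constants and is invariant under $v\mapsto a+kv$ for $k\ne0$. Hence it suffices to consider the responses $F_{0,1}$.

We first find a polynomial relation satisfied by the values of every such $K$. Let $D$ be $n(n+1)$ plus the number of coefficients of two general polynomials $A,B$ as in \eqref{eq:En}, and put $N=D+1$. Write $q_i(x/N)=\sum_{l=0}^nc_{il}x^l$ and $\zeta_{il}=e^{c_{il}}$. For $j=1,\dots,N$,
\[
e^{q_i(j/N)}=\prod_{l=0}^n(\zeta_{il})^{j^l}.
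\]
Let $\zeta\in\C^D$ collect the $\zeta_{il}$ and the coefficients of $A$ and $B$. The numerator and denominator of \eqref{eq:En} at $v=j/N$ are then $A_j(\zeta)$ and $B_j(\zeta)$, where $A_j$ and $B_j\ne0$ are polynomials with rational coefficients that depend only on $n$ and $j$. The $N$ rational functions $A_j/B_j$ in $D$ variables are algebraically dependent over $\mathbb Q$. So there is a non-zero $Q\in\mathbb Q[X_1,\dots,X_N]$ such that
\begin{equation}
Q(\mathbf K)=0,\qquad \mathbf K=\big(K(1/N),K(2/N),\dots,K(1)\big), \label{eq:Q}
\end{equation}
for every $K\in\EE_n$ whose denominator is non-zero at these $N$ points. For any device with $K\in\EE_n$, this applies to $K(\cdot+\delta)$ for all small $\delta\neq0$. Hence \eqref{eq:Q} holds for $K$ by continuity.

For $\mathbf t\in(0,\tau/(2N))^N$, let $w_{\mathbf t}$ be the segment that takes the values $1/N,\dots,N/N$ for the durations $t_1,\dots,t_N$. Let $z$ be the constant segment $-1$ of duration $\tau/2$. Choose a smooth function $\varphi\ge0$, not identically zero, with compact support in $(0,\tau/(2N))^N$. Then
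\[
\Lambda(G)=\int\big(Q(\partial_{t_1},\dots,\partial_{t_N})\varphi\big)(\mathbf t)\,\big[G(w_{\mathbf t}z)-G(w_{\mathbf t})\big]\,d\mathbf t
\]
is a bounded linear functional on $\XX$ with $\Lambda(1)=0$. For an arbitrary device, \eqref{eq:response} gives
\[
F_{0,1}(w_{\mathbf t}z)-F_{0,1}(w_{\mathbf t})=\Delta\,e^{-\mathbf t\cdot\mathbf K},\qquad
\Delta=\big(p(-1)-p(0)\big)\big(1-e^{-K(-1)\tau/2}\big).
\]
Integration by parts yields
\[
\Lambda(F_{0,1})=\Delta\,Q(\mathbf K)\int\varphi(\mathbf t)e^{-\mathbf t\cdot\mathbf K}d\mathbf t .
\]
By \eqref{eq:Q} this is zero whenever $K\in\EE_n$. On the other hand, $Q$ does not vanish on all of $(0,\infty)^N$. So there is a device with $Q(\mathbf K)\neq0$ and $p(-1)\ne p(0)$, and for it $\Lambda(F_{0,1})\ne0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:criterion}}
\label{subsec:criterion}

We use the following standard facts about a non-constant meromorphic function $f$ \cite[Chapters 1--3]{Hayman64}. Let $N(r,s,f)$ be the integrated counting function of the solutions of $f=s$. The first fundamental theorem gives $N(r,s,f)\le\TT(r,1/(f-s))=\TT(r,f)+O(1)$. By the deficiency relation, $\limsup_{r\to\infty}N(r,s,f)/\TT(r,f)=1$ for all but countably many $s$. If $f$ has finite order, then $\TT(r,f')=O(\TT(r,f))$.

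The next lemma is a form of the theorem of Steinmetz \cite{Steinmetz80}. Since our inner function has poles, we include a proof. It uses an auxiliary function in the manner of Gross and Osgood \cite{GO89}.

\begin{lemma}\label{lem:steinmetz}
Let $K,h_1,\dots,h_m$ be meromorphic on $\C$, with $K$ non-constant and $\TT(r,h_j)=O(\TT(r,K))$. Suppose that the $h_j$ are linearly independent over $\C(K)$. If $L_1,\dots,L_m$ are entire and $\sum_jL_j(K)h_j=0$ away from the poles of $K,h_1,\dots,h_m$, then all $L_j$ are zero.
\end{lemma}

\emph{Proof.} Suppose that $L_m\not\equiv0$, say. Then $m\ge2$. By avoiding a countable set we can choose $s_0$ such that $L_m(s_0)\ne0$, no $h_j$ has a pole where $K=s_0$, and $\limsup N(r,s_0,K)/\TT(r,K)=1$.

Given $n\ge1$, choose polynomials $P_1,\dots,P_m$ of degree at most $(m-1)n$, not all zero, such that
\[
P_j(s)-P_m(s)L_j(s)/L_m(s)=O\big((s-s_0)^{mn}\big),\qquad j<m .
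\]
This is possible because there are $(m-1)mn$ homogeneous linear equations in $(m-1)mn+m$ unknowns. The function $H=\sum_jP_j(K)h_j$ is meromorphic on $\C$, and $H\not\equiv0$ by the independence assumption. Near a point where $K=s_0$, the assumed relation gives
\[
H=\sum_{j<m}\big(P_j-P_mL_j/L_m\big)(K)\,h_j .
\]
Hence $N(r,0,H)\ge mn\,N(r,s_0,K)$ for $r\ge1$. The bound
\[
|H|\le\text{const}\cdot\max(1,|K|)^{(m-1)n}\prod_j\max(1,|h_j|)
\]
controls both the size and the poles of $H$. Therefore
\[
mn\,N(r,s_0,K)\le\TT(r,H)+O(1)\le(m-1)n\,\TT(r,K)+\sum_j\TT(r,h_j)+O(1).
\]
Dividing by $\TT(r,K)$ and taking the upper limit gives $mn\le(m-1)n+c$, with $c$ independent of $n$. This is false for $n>c$. \hfill$\square$

\medskip
We turn to the theorem. Let $\Lambda$ be a bounded linear functional on $\XX$ that annihilates the constants and all $F_{a,k}$ with $(a,k)\in O$. By Theorem \ref{thm:class} and the Hahn--Banach theorem, it suffices to show that $\Lambda$ annihilates the moment functionals.

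The rates are holomorphic near $\R$. By Cauchy's estimates, $K(a+k\,\cdot)$ and $g_{a,k}$ are real-analytic functions of $(a,k)$ with values in $C[-1,1]$. So $(a,k)\mapsto F_{a,k}$ is real-analytic with values in $\XX$, and $\Lambda(F_{a,k})=0$ on all of $\R^2$.

Fix $a\in\R$ and put $g_j=k_{01}^{(j)}-pK^{(j)}$. For small $k$,
\[
F_{a,k}(u)=p(a)+\int_0^\tau e^{-K(a)t}\Big(\sum_{j\ge1}\frac{g_j(a)}{j!}(ku_t)^j\Big)\exp\Big(-\sum_{l\ge1}\frac{K^{(l)}(a)}{l!}k^lm_l(t;u)\Big)dt .
\]
Define
\[
L_{j,\mathbf r}(s)=\frac1{j!}\prod_{l}\frac{(-1/l!)^{r_l}}{r_l!}\;\sum_{i\ge0}\frac{(-s)^i}{i!}\Lambda(M_{i,j,\mathbf r}).
\]
This function is entire, because $\|M_{i,j,\mathbf r}\|=O(\tau^i)$ for fixed $j$ and $\mathbf r$. For $n\ge1$, the vanishing of the coefficient of $k^n$ in $\Lambda(F_{a,k})$ is the finite relation
\begin{equation}
\sum_{j+\sum_l lr_l=n}L_{j,\mathbf r}(K(a))\,h_{j,\mathbf r}(a)=0,\qquad h_{j,\mathbf r}=g_j\prod_{l\ge1}\big(K^{(l)}\big)^{r_l}. \label{eq:relation}
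\end{equation}
It holds for real $a$. By the identity theorem it holds on $\C$ away from the poles of $K$ and the $h_{j,\mathbf r}$.

The growth assumptions give $\TT(r,h_{j,\mathbf r})=O(\TT(r,K))$. Since $k_{01}=pK$,
\[
g_j=Kp^{(j)}+\sum_{i=1}^{j-1}\binom ji K^{(j-i)}p^{(i)} .
\]
This system is triangular, so (b) is equivalent to the linear independence of $g_1,g_2,\dots$ over $\C(K,K',\dots)$. Together with (a), this shows that the $h_{j,\mathbf r}$ are linearly independent over $\C(K)$. Lemma \ref{lem:steinmetz} applied to \eqref{eq:relation} for each $n$ gives $L_{j,\mathbf r}=0$ for all $j$ and $\mathbf r$. Hence $\Lambda(M_{i,j,\mathbf r})=0$ for all $i,j,\mathbf r$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

We need a statement of H\"older's type. Results of this kind can be obtained from difference Galois theory; see \cite{HS08}, and \cite{DP25} for gamma functions with more general arguments. We give a direct proof that allows different scalings. Its idea, that algebraic relations are preserved by the Stokes phenomenon, is that of Ramis's theorem in differential Galois theory \cite[Chapter 8]{vdPS03}.

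\begin{lemma}\label{lem:holder}
Let $x_1,\dots,x_m$ be distinct real numbers, and let $\omega_j,\rho_j>0$ with $2\rho_j\notin\Z$. Put
\begin{equation}
z_j(v)=\tfrac12+\ii\omega_j(v-x_j),\qquad \phi_j=\psi(z_j+\rho_j)-\psi(z_j-\rho_j). \label{eq:phi}
\end{equation}
Then the derivatives $\phi_j^{(l)}$, $1\le j\le m$, $l\ge0$, are algebraically independent over $\EE$.
\end{lemma}

\emph{Proof. Step 1: separation of variables.} For $Y>0$ let $H_\pm=\{v:\pm\operatorname{Im}v\ge Y\}$. Let $\mathcal A_\pm$ be the algebra of meromorphic functions on $\C$ that are bounded on $H_\pm$. A non-zero $f\in\mathcal A_\pm$ satisfies $\int\log|f(x\pm\ii Y)|\,(1+x^2)^{-1}dx>-\infty$ \cite[Chapter II]{Garnett81}. So it cannot decay exponentially along the boundary of $H_\pm$ as $\operatorname{Re}v\to+\infty$.

Let $\mathcal S$ be the algebra of meromorphic functions on $\C$ that are given, for large $\operatorname{Re}v$, by an absolutely convergent series $\sum_\mu c_\mu e^{-\mu v}$. Here $\mu$ runs over the combinations of $2\pi\omega_1,\dots,2\pi\omega_m$ with non-negative integer coefficients, a set without finite accumulation points.

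Fix a sign, and let $\mathbf f\in\mathcal A_\pm^N$, $\mathbf s\in\mathcal S^N$ and $Q\in\C[X_1,\dots,X_N]$. We claim that
\begin{equation}
Q(\mathbf f(v)+\mathbf s(v))\equiv0\quad\Longrightarrow\quad Q(\mathbf f(v)+\mathbf s(\zeta))\equiv0\ \text{ in } (v,\zeta). \label{eq:separate}
\end{equation}
Expand $Q(\mathbf f(v)+\mathbf s(\zeta))$ as a finite sum $\sum_if_i(v)s_i(\zeta)$ with $f_i\in\mathcal A_\pm$ and $s_i\in\mathcal S$. By Gaussian elimination we may take the $s_i$ to be non-zero, with strictly increasing smallest exponents. Suppose that $f_i$ is the first non-zero coefficient. Setting $\zeta=v$ gives $f_i=-\sum_{i'>i}f_{i'}s_{i'}/s_i$. The right side decays exponentially along the boundary of $H_\pm$, which is impossible. This proves \eqref{eq:separate}.

\emph{Step 2: independence over $\C$.} The reflection formula $\psi(z)=\psi(1-z)-\pi\cot\pi z$ gives $\phi_j=\tilde\phi_j+\sigma_j$, where
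\[
\tilde\phi_j=\psi(1-z_j-\rho_j)-\psi(1-z_j+\rho_j),\qquad
\sigma_j=\pi\cot\pi(z_j-\rho_j)-\pi\cot\pi(z_j+\rho_j).
\]
Fix an order $n$ and put $N=m(n+1)$. Let $\boldsymbol\phi,\tilde{\boldsymbol\phi},\boldsymbol\sigma$ be the vectors of derivatives of orders $0,\dots,n$ of the $\phi_j$, $\tilde\phi_j$ and $\sigma_j$, respectively.

The function $\psi'(z)=\sum_{i\ge0}(z+i)^{-2}$ and each of its derivatives are bounded on $\operatorname{Re}z\ge1$, and $\operatorname{Re}z_j=\frac12-\omega_j\operatorname{Im}v$. Hence $\boldsymbol\phi\in\mathcal A_-^N$ and $\tilde{\boldsymbol\phi}\in\mathcal A_+^N$ if $Y$ is large. For $\operatorname{Re}v>x_j$, the function $\sigma_j$ is a power series in $e^{-2\pi\omega_jv}$ without constant term. So $\boldsymbol\sigma\in\mathcal S^N$, and $\boldsymbol\sigma(\zeta)\to0$ as $\operatorname{Re}\zeta\to+\infty$.

Let $\mathcal I$ be the set of complex polynomials $Q$ with $Q(\boldsymbol\phi)\equiv0$, and let $Q\in\mathcal I$. Applying \eqref{eq:separate} in $\mathcal A_+$ gives $Q(\tilde{\boldsymbol\phi}(v)+\boldsymbol\sigma(\zeta))\equiv0$. Fix a point $\zeta$ that is not a pole of $\boldsymbol\sigma$, and let $Q_\zeta=Q(\,\cdot+\boldsymbol\sigma(\zeta))$. We have just shown that $Q_\zeta(\boldsymbol\phi(v)-\boldsymbol\sigma(v))\equiv0$. Applying \eqref{eq:separate} in $\mathcal A_-$ gives $Q_\zeta(\boldsymbol\phi(v)-\boldsymbol\sigma(\zeta'))\equiv0$. Letting $\operatorname{Re}\zeta'\to+\infty$, we obtain $Q_\zeta\in\mathcal I$. Thus $\mathcal I$ is invariant under translation by every value of $\boldsymbol\sigma$.

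Because $2\rho_j\notin\Z$, the poles of the two cotangents in $\sigma_j$ do not cancel. So $\sigma_j^{(l)}$ has poles of order $l+1$ on the line $\operatorname{Re}v=x_j$, and no other poles. These lines are distinct, and the components of $\boldsymbol\sigma$ are therefore linearly independent over $\C$. Choose $\zeta_1,\dots,\zeta_N$ such that the vectors $\boldsymbol\sigma(\zeta_i)$ form a basis of $\C^N$, and choose a regular point $v_0$ of $\boldsymbol\phi$. Every $Q\in\mathcal I$ vanishes at $\boldsymbol\phi(v_0)+\sum_in_i\boldsymbol\sigma(\zeta_i)$ for all non-negative integers $n_i$. Hence $Q=0$.

\emph{Step 3: independence over $\EE$.} Suppose that the $\phi_j^{(l)}$ satisfy a non-trivial polynomial relation over $\EE$, and take one of least total degree. Its coefficients lie in a field $\mathbb F=\C(v,e^{q_1},\dots,e^{q_s})$. This field is closed under differentiation and has transcendence degree at most $s+1$ over $\C$. Let $\phi_j^{(l)}$ be a derivative of the highest order that occurs in the relation. By minimality, the partial derivative of the polynomial with respect to this variable evaluates to a non-zero function.

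Differentiating the relation $n$ times, we can therefore solve successively for $\phi_j^{(l+1)},\dots,\phi_j^{(l+n)}$. They lie in the field generated over $\mathbb F$ by the other $m(l+n+1)-n$ derivatives of order at most $l+n$. Step 2 then gives $m(l+n+1)\le s+1+m(l+n+1)-n$, which is false for $n>s+1$. \hfill$\square$

\medskip
\emph{The bridge population.} We recall the standard evaluation of \eqref{eq:beta}. Put $\theta=2\pi k_BT$, $\rho=\gamma/(2\theta)$ and $z=\frac12+\ii x/\theta$. The function
\[
\operatorname{Im}\psi(\xi+\ii y)=\sum_{n\ge0}\frac{y}{(n+\xi)^2+y^2}
\]
is bounded and harmonic for $\xi\ge\frac12$, and equals $\frac\pi2\tanh\pi y$ for $\xi=\frac12$. So $\frac12-\frac1\pi\operatorname{Im}\psi(\frac12+\ii E/\theta)$ is the Fermi function, and \eqref{eq:beta} is its Poisson integral. Hence $\beta_\gamma(x)=\frac12-\frac1\pi\operatorname{Im}\psi(z+\rho)$ for real $x$. Its meromorphic extension is
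\begin{align}
\beta_\gamma(x)&=\frac12-\frac{\psi(z+\rho)-\psi(1-z+\rho)}{2\pi\ii}\label{eq:digamma1}\\
&=\frac12+\frac{\cot\pi(z-\rho)}{2\ii}-\frac{\psi(z+\rho)-\psi(z-\rho)}{2\pi\ii}. \label{eq:digamma2}
\end{align}
Define $\phi_1,\dots,\phi_4$ by \eqref{eq:phi} with
\begin{gather*}
\rho_1=\rho_2=\frac{\gamma^{AB}}{2\theta},\qquad \rho_3=\rho_4=\frac{\gamma^{\overline{AB}}}{2\theta},\qquad
\omega_1=\omega_3=\frac\eta\theta,\qquad\omega_2=\omega_4=\frac{1-\eta}\theta,\\
x_1=-\frac{E_{AB}}\eta,\qquad x_2=\frac{E_{AB}}{1-\eta},\qquad x_3=-\frac{E_{AB}+\chi}\eta,\qquad x_4=\frac{E_{AB}+\chi}{1-\eta}.
\end{gather*}
We have $x_3<x_1<0<x_2<x_4$, and the two numbers in the theorem are $2\rho_1$ and $2\rho_3$. From \eqref{eq:rates}, \eqref{eq:bridge}, \eqref{eq:digamma2} and $\beta_\gamma(-x)=1-\beta_\gamma(x)$ we obtain
\begin{equation}
k_{01}=f_1+f_2\,(w_R\phi_2-w_L\phi_1),\qquad k_{10}=f_3+f_4\,(w_R\phi_4-w_L\phi_3), \label{eq:structure}
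\end{equation}
with $f_1,\dots,f_4\in\EE$. Here $f_2=(R_{+0}-R_{+1})/(2\pi\ii)$ and $f_4=(R_{-0}-R_{-1})/(2\pi\ii)$ are non-zero because $\chi\ne0$. If $2\rho_j\in\Z$, then $\phi_j$ is a rational function, since $\psi(z+1)=\psi(z)+1/z$.

\emph{Growth.} The Gaussians have characteristic $O(r^2)$. So does $\psi$ composed with an affine map, because $\Gamma$ has order one. By \eqref{eq:digamma1}, $\TT(r,k_{01})$ and $\TT(r,K)$ are $O(r^2)$. For large $v$ in the sector $|\arg v|\le\pi/8$, the digamma functions from \eqref{eq:digamma1} that occur in $b$ and $\bar b$ are evaluated at points of argument at most $3\pi/4$ in absolute value. Stirling's formula gives $b(v),\bar b(v)=O(\log|v|)$ there. Hence $|K(v)|\le e^{-c|v|^2}$ for some $c>0$ and all large $v$ in the sector. It follows that $\TT(r,K)=\TT(r,1/K)+O(1)\ge cr^2/8+O(1)$. The growth assumptions of Theorem \ref{thm:criterion} therefore hold. We now distinguish three cases.

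\emph{Both numbers are integers.} Then $K\in\EE$ by \eqref{eq:structure}, and Theorem \ref{thm:negative} gives $\BB(\R^2)\ne\XX$ for every $\tau$.

\emph{Neither number is an integer.} By Lemma \ref{lem:holder} and \eqref{eq:structure}, the derivatives of $k_{01}$ and $k_{10}$ of orders $0,\dots,n$ generate a field of transcendence degree $2(n+1)$ over $\EE$. The derivatives of $K$ and $p$ of these orders generate the same field, so they are algebraically independent. Conditions (a) and (b) of Theorem \ref{thm:criterion} follow.

\emph{Exactly one number is an integer.} Then one of the two rates, which we call $f$, belongs to $\EE$. Apply Lemma \ref{lem:holder} to the two functions $\phi_j$ that occur in the other rate. It shows that $K,K',\dots$ are algebraically independent over $\EE$, which gives (a).

For (b), note that the functions $g_j$ of \S\ref{subsec:criterion} satisfy $g_j=\pm(f^{(j)}-fK^{(j)}/K)$, with the plus sign if $f=k_{01}$ and the minus sign if $f=k_{10}$. Suppose that $\sum_{j\ge1}P_jg_j=0$ for complex polynomials $P_j$ in $K,K',\dots$, not all zero. Then
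\[
\sum_{j\ge1}KP_j\,f^{(j)}-\Big(\sum_{j\ge1}P_jK^{(j)}\Big)f=0 .
\]
The left side is a polynomial in $K,K',\dots$ with coefficients in $\EE$, so each coefficient vanishes. The coefficient of a monomial that occurs in some $KP_j$ gives a non-trivial homogeneous linear differential equation for $f$ with constant coefficients. Since $0\le b,\bar b\le1$ on $\R$, the rate $f$ is positive and integrable. Its Fourier transform $\hat f$ is continuous, and by the differential equation it is annihilated by a non-zero polynomial. So $\hat f=0$, which contradicts $\hat f(0)>0$. This proves (b), and the DMS is complete by Theorem \ref{thm:criterion}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:consequences}}

(a) Almost surely the sample is dense in a non-empty open subset $O$ of the support. Since $(a,k)\mapsto F_{a,k}$ is continuous, the banks built on the sample are dense in $\BB(O)=\XX$.

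(b) Let $G(u)$ be the output of \eqref{eq:multi} at the readout. If the $A(x)$ commute, then
\[
G(u)=\int_0^\tau C\exp\Big(\int_0^tA(u_s)\,ds\Big)B(u_t)\,dt .
\]
The right side depends continuously on $A$ and $B$, whether or not they commute. Approximating their entries by polynomials, with $B(0)=0$, and expanding the exponential shows that $G\in\mathcal M=\XX$.

Conversely, suppose that $G\in\XX$. Let $\Phi_x$ be the transition matrix across a segment $x$, and let $\xi(z)$ be the state reached from $0$ under $z$. Then $G(wxyz)-G(wxy)=C\Phi_w\Phi_x\Phi_y\xi(z)$, and \eqref{eq:exchange} gives
\[
C\Phi_w(\Phi_x\Phi_y-\Phi_y\Phi_x)\xi(z)=0 .
\]
Take $x,y$ constant, and take $w,z$ piecewise constant with values $w_1,\dots,w_m$ and $z_1,\dots,z_n$. Differentiating once with respect to the duration of each constant piece, at zero, we get
\[
CA(w_1)\cdots A(w_m)\,\big(A(x)A(y)-A(y)A(x)\big)\,A(z_1)\cdots A(z_{n-1})B(z_n)=0 .
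\]
By minimality the commutator is zero.

(c) Choose $n$ such that $R_{+1}+R_{-1}\in\EE_n$, and let $\Lambda\neq0$ be the functional constructed in \S\ref{subsec:negative}. It annihilates all banks of the simplified model. For the DMS, the function $(a,k)\mapsto\Lambda(F_{a,k})$ is real-analytic, and by completeness it is not identically zero. Its zero set therefore has measure zero. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:forever}}

Bounded solutions of \eqref{eq:ode} on $\R$ take values in $[0,1]$. Two such states that are driven by the same voltage for a time $s$ end at most $e^{-\nu s}$ apart, where $\nu>0$ is the minimum of $K$ over the voltages used \cite{NN25}. Choose $L$ so that this bound for the target, with $s=L$, is at most $\epsilon/3$. Next choose a DMS bank, with weights $c_i$, that is within $\epsilon/3$ of the response $F_{0,1}$ of the target on $\mathcal U_{2L}$. Finally choose $J\ge3$ such that $\sum_{i\ge1}|c_i|e^{-\nu(J-2)L}\le\epsilon/3$, where $\nu$ now refers to the switches in this bank.

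At a time in $[(n+1)L,(n+2)L)$, let $u\in\mathcal U_{2L}$ be the input received since time $nL$. The state of the target is within $\epsilon/3$ of its response to $u$. The copy that supplies the output had input $0$ for a time $(J-2)L$ before $nL$, so its output is within $\epsilon/3$ of the value of the bank at $u$. The triangle inequality completes the proof. \hfill$\square$

\end{document}
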